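# A Short Proof of the Vavasis–Ye Bound on Condition Numbers for Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a real matrix of full row rank. Vavasis and Ye related Ye's condition number $\sigma(A)$ to the Stewart–Todd condition number $\bar\chi(A)$ by the inequality $\sigma(A)\ge 1/(\bar\chi(A)+1)$. We give a short proof in which the primal and dual estimates come from minimizing one piecewise quadratic function over the row space of $A$. Here $\bar\chi(A)$ is the larger of its 1-norm and $\infty$-norm versions, and the inequality is then sharp. The norm has to be specified in some such way, because the inequality is false in every single fixed $r$-norm. For each $r$-norm we prove a bound with an additional factor of at most $n$, the number of columns. This suffices for the iteration bound of Vavasis and Ye.

**Key words:** polyhedron, condition numbers, weighted least squares, strict complementarity.

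## 1 Introduction

Let $A\in\mathbb{R}^{m\times n}$ have rank $m\ge1$, and let $\mathbf e=(1,\dots,1)^T$. We study the two polyhedra

$$\mathcal P_p=\{\mathbf x\ge\mathbf 0:\ A\mathbf x=\mathbf 0,\ \mathbf e^T\mathbf x=1\},\qquad 
\mathcal P_d=\{\mathbf s\ge\mathbf 0:\ \mathbf s\in\operatorname{range}(A^T),\ \mathbf e^T\mathbf s=1\}.$$

Let $B$ be the set of coordinates that are positive at some point of $\mathcal P_p$, and let $N$ be the corresponding set for $\mathcal P_d$. These sets are disjoint, because the null space of $A$ is orthogonal to its row space. By a theorem of Tucker [15], which our argument also yields, they partition $\{1,\dots,n\}$.

An interior point method finds this partition in a number of iterations governed by a condition number $\sigma(A)$ of Ye [18]. The main theorem of Vavasis and Ye [17, Theorem 5] bounds $\sigma(A)$ by the condition number $\bar\chi(A)$ of Dikin [5], Stewart [12] and Todd [13]:

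$$\sigma(A)\ \ge\ \frac1{\bar\chi(A)+1}. \tag{1}$$

Further relations among these and similar measures appear in [8, 11, 14, 16].

This note derives (1) from one lemma. The lemma uses the vanishing of a gradient at a minimum and the extraction of a convergent subsequence. It needs no linear programming duality, barrier functions, vertices, bases or circuits.

One correction to the statement is necessary. In [17], $\bar\chi$ is defined with an unspecified $r$-norm, and different steps of the proof require different norms. Section 4 shows that no fixed $r$ makes (1) true for all $A$. We prove the primal and dual estimates of [17] with their original constants, each in the norm it requires. Thus (1) holds exactly as written when $\bar\chi$ is the larger of its 1-norm and $\infty$-norm versions.

## 2 The two condition numbers

Ye's condition number is

$$\sigma_p=\min_{j\in B}\ \max_{\mathbf x\in\mathcal P_p}x_j,\qquad 
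\sigma_d=\min_{j\in N}\ \max_{\mathbf s\in\mathcal P_d}s_j,\qquad 
\sigma(A)=\min(\sigma_p,\sigma_d),$$

where a minimum over an empty set is taken to be 1.

For a positive definite diagonal matrix $D$, write

$$P_D=A^T(ADA^T)^{-1}AD .$$

This is the projection onto $\operatorname{range}(A^T)$ along the null space of $AD$. For $1\le r\le\infty$, put

$$\bar\chi_r(A)=\sup_D\|P_D\|_r,\qquad \bar\chi(A)=\max\{\bar\chi_1(A),\bar\chi_\infty(A)\},$$

where $\|\cdot\|_r$ is the operator norm. So $\bar\chi(A)$ is the supremum of the 1-norms of the rows and columns of the matrices $P_D$. Since $P_D$ is a nonzero projection, $\bar\chi_r(A)\ge1$.

The number $\bar\chi_r(A)$ agrees with the definition by distances in [17], which is the supremum of $\|\mathbf s\|_r/\|\mathbf s-\mathbf x\|_r$ over $\mathbf 0\ne\mathbf s\in\operatorname{range}(A^T)$ and all $\mathbf x$ with $AD\mathbf x=\mathbf 0$ for some $D$. Indeed, these pairs $(\mathbf s,\mathbf x)$ are exactly the pairs $(P_D\mathbf c,\,P_D\mathbf c-\mathbf c)$ with $P_D\mathbf c\neq\mathbf 0$.

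**Theorem 1** (Dikin [5], Stewart [12], Todd [13]) *For a fixed $A$ of full row rank, the matrices $P_D$ form a bounded set.*

We quote this only for convenience. If the set were unbounded, every $\bar\chi_r(A)$ would be infinite, and our lower bounds on $\sigma(A)$ would hold trivially.

## 3 Relation between the condition numbers

The idea is to choose weights so that a single projection supplies both a nonnegative dual vector, from its $j$th column, and a nonnegative primal vector, from its $j$th row. Let $\mathbf e_j$ denote the $j$th unit vector.

**Lemma 1** *For each index $j$ there is a limit $P$ of matrices $P_D$ such that the vectors*

$$\mathbf s=P\mathbf e_j\in\operatorname{range}(A^T),\qquad \mathbf x=\mathbf e_j-P^T\mathbf e_j\in\ker A$$

*are nonnegative, and $\{x_j,s_j\}=\{0,1\}$.*

PROOF. For $0<\epsilon<1$, let $d(t)=\epsilon$ if $t\ge0$ and $d(t)=1/\epsilon$ if $t<0$. The function

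$$f(\mathbf s)=(s_j-1)^2+\sum_{i\ne j}d(s_i)\,s_i^2$$

is continuously differentiable and tends to infinity with $\|\mathbf s\|$. It therefore has a minimizer $\mathbf s=A^T\mathbf y$ on $\operatorname{range}(A^T)$. Let $D$ be diagonal with $D_{jj}=1$ and $D_{ii}=d(s_i)$ for $i\ne j$, and put

$$\mathbf x=-\tfrac12\nabla f(\mathbf s)=D(\mathbf e_j-\mathbf s).$$

Minimality gives $A\mathbf x=\mathbf 0$, that is, $ADA^T\mathbf y=AD\mathbf e_j$. Since $DP_D=P_D^TD$ and $D\mathbf e_j=\mathbf e_j$, we obtain

$$\mathbf s=P_D\mathbf e_j,\qquad \mathbf x=\mathbf e_j-P_D^T\mathbf e_j .$$

For $i\ne j$ we have $x_i=-d(s_i)s_i$, so

$$(x_i,s_i)=(-\epsilon a,\ a)\quad\text{or}\quad(a,\ -\epsilon a)\qquad\text{for some }a\ge0. \tag{2}$$

Now let $\epsilon\to0$ along a sequence for which the bounded matrices $P_D$ converge, say to $P$. Then $\mathbf x$ and $\mathbf s$ converge too. By (2), their limits satisfy $x_i,s_i\ge0$ and $x_is_i=0$ for $i\ne j$. Hence $x_js_j=\mathbf x^T\mathbf s=0$. Finally, $x_j+s_j=(1-P_{jj})+P_{jj}=1$. ∎

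If $x_j=1$, a multiple of $\mathbf x$ lies in $\mathcal P_p$, so $j\in B$. If $s_j=1$, then likewise $j\in N$. This proves Tucker's theorem. Since $B$ and $N$ are disjoint, it also shows that $x_j=1$ whenever $j\in B$, and $s_j=1$ whenever $j\in N$. It remains to normalize.

**Theorem 2** *Let $A$ have rank $m\ge 1$, let $1\le r\le\infty$, and let $1/r+1/r'=1$. Then*

$$\sigma_p\ge\frac1{1+n^{1/r}\,\bar\chi_r(A)},\qquad \sigma_d\ge\frac1{n^{1/r'}\,\bar\chi_r(A)} .$$

PROOF. Take $P,\mathbf x,\mathbf s$ from Lemma 1, and note that $\|P\|_r\le\bar\chi_r(A)$. If $j\in B$, the point $\mathbf x/\mathbf e^T\mathbf x\in\mathcal P_p$ has $j$th coordinate $1/\mathbf e^T\mathbf x$, and

$$\mathbf e^T\mathbf x=1-\mathbf e_j^TP\mathbf e\le1+n^{1/r}\|P\|_r .$$

If $j\in N$, the point $\mathbf s/\mathbf e^T\mathbf s\in\mathcal P_d$ has $j$th coordinate $1/\mathbf e^T\mathbf s$, and

$$\mathbf e^T\mathbf s=\mathbf e^TP\mathbf e_j\le n^{1/r'}\|P\|_r .$$

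If $B$ or $N$ is empty, the corresponding bound holds because its right-hand side is at most 1. ∎

Taking $r=\infty$ in the first bound and $r=1$ in the second gives the main theorem.

**Theorem 3** *For every $A$ of rank $m\ge1$,*

$$\sigma_p\ge\frac1{\bar\chi_\infty(A)+1},\qquad\sigma_d\ge\frac1{\bar\chi_1(A)},\qquad\text{and hence}\qquad\sigma(A)\ge\frac1{\bar\chi(A)+1}.$$

The bound on $\sigma_d$ is Theorem 4 of [17]. It also contains Theorem 3 of [17]. To see this, suppose $B\neq\emptyset$, and let the columns of $Z_B$ form a basis for the null space of the submatrix of $A$ with columns in $B$. The value of $\sigma_d$ for the matrix $Z_B^T$ is the value of $\sigma_p$ for $A$, so $\sigma_p\ge1/\bar\chi_1(Z_B^T)$.

The complexity consequence holds in every norm. The method analyzed in [18] and [17, Section 2] finds $(B,N)$ in $O(\sqrt n\,(|\log\sigma(A)|+\log n))$ iterations. Theorem 2 gives $1\ge\sigma(A)\ge1/(1+n\bar\chi_r(A))$. So for every $r$ the number of iterations is

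$$O\big(\sqrt n\,(\log\bar\chi_r(A)+\log n)\big).$$

## 4 Sharpness and the choice of norm

**Theorem 4** *Both the bound on $\sigma_d$ and the bounds on $\sigma_p$ and $\sigma(A)$ in Theorem 3 are attained for every $n\ge3$. For each fixed $r\in[1,\infty]$, there is a matrix $A$ of full row rank with $\sigma(A)<1/(\bar\chi_r(A)+1)$.*

PROOF. First let $A=\mathbf e^T$. Then $\mathcal P_d=\{\mathbf e/n\}$, so $\sigma(A)=\sigma_d=1/n$. Here $P_D=\mathbf e\mathbf w^T$, where $\mathbf w=D\mathbf e/(\mathbf e^TD\mathbf e)$ ranges over the positive vectors with sum 1. Thus

$$\bar\chi_r(A)=\sup_{\mathbf w}\|\mathbf e\|_r\|\mathbf w\|_{r'}=n^{1/r}.$$

In particular, $\sigma_d=1/\bar\chi_1(A)$. If $r>1$ and $n$ is large, then $n>n^{1/r}+1$, which gives the strict inequality.

Next let $A=(I_{n-1},-\mathbf e)$, whose null space is spanned by the all-ones vector. Then $\mathcal P_p=\{\mathbf e/n\}$, so $\sigma(A)=\sigma_p=1/n$. Here $P_D=I-\mathbf w\mathbf e^T$, where $\mathbf w=D^{-1}\mathbf e/(\mathbf e^TD^{-1}\mathbf e)$ ranges over the same vectors as before. Column $i$ of $P_D$ has 1-norm $2(1-w_i)$, and row $i$ has 1-norm $1+(n-2)w_i$. Thus

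$$\bar\chi_1(A)=2,\qquad\bar\chi_\infty(A)=n-1 .$$

For $n\ge3$, the bounds on $\sigma_p$ and $\sigma(A)$ are equalities. For $n\ge4$, we have $\sigma(A)<1/3=1/(\bar\chi_1(A)+1)$, which settles the case $r=1$. ∎

The second example locates the mismatch in [17]. Theorems 3 and 4 of that paper are proved in the 1-norm. They are then combined using $|\bar\chi(A)-\bar\chi(Z_A^T)|\le1$, where $Z_A$ is a basis for the null space of $A$. This inequality is valid in the 2-norm (see [7]), but in the example $\bar\chi_1(A)=2$ and $\bar\chi_1(Z_A^T)=n$. We do not know whether the mismatch has been recorded before.

One can instead keep the 2-norm throughout and change the normalization in $\mathcal P_p$ and $\mathcal P_d$ to $\|\mathbf x\|_2=\|\mathbf s\|_2=1$. Then (1) holds with $\bar\chi_2$, because Lemma 1 gives $\|\mathbf s\|_2\le\bar\chi_2(A)$ and $\|\mathbf x\|_2\le1+\bar\chi_2(A)$.

## 5 Remarks

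The proof in [17] follows two logarithmic barrier paths, one primal and one dual, and passes to the limit in their optimality conditions. It then joins the two estimates by comparing the condition numbers of $A$, $Z_A^T$ and $Z_B^T$.

The shortest route we know from the later literature has three steps:

1. Find a nonnegative vector of minimal support whose $j$th entry is positive [6, Lemma 2.1].
2. Complete a basis $G$ so that this vector can be read from a row or column of $G^{-1}A$, as in [6, Proposition 3.1].
3. Apply the characterization of $\bar\chi$ by bases; see [14] and [3, Proposition 2.1].

The comparisons of $\bar\chi$ with Hoffman constants in [8, 11] are also closely related, and the proof in [11] relies on such a characterization.

Lemma 1 needs none of these three steps. Its optimality condition is already the equation that defines $P_D$. It also treats $j\in B$ and $j\in N$ together, without a feasible starting point, and produces the partition along the way.

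The ingredients are classical. The function $f$ is an asymmetric least squares loss [10], used here as a quadratic penalty [2]. The observation that a minimizer of such a function solves a weighted least squares problem underlies iteratively reweighted least squares; see also Ben-Tal and Teboulle [1]. Relation (2) is a monotone relation between orthogonal vectors, as in Minty's networks [9]. Theorems of the alternative have been proved by least squares before, for example by Dax [4]. The step we have not found elsewhere is the choice of the reciprocal weights $\epsilon$ and $1/\epsilon$, with weight 1 at $j$, which controls the signs of a row and a column of one projection simultaneously.
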